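\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}\ }

\begin{document}

\sloppy

\title{On the Stability of an Adaptive Polling System:\\
A Proof by Counting Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a three-queue polling system whose server skips the second
queue for one cycle after finding it empty. The driving sequences are
independent and i.i.d.\ with finite means, interarrival times are
unbounded and spread-out, and skipping shortens the mean walk.
Chernova, Foss and Kim used fluid limits to obtain sufficient
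conditions for stability, instability and transience under limited,
gated and exhaustive service. We derive all of their conditions from
one balance equation for the server's time, treating the three
disciplines together and using no fluid limits. Instability follows by
rearranging the equation. Stability follows because all queues are
short, with high probability, at the record times of the cycle count.
The last section proves the minorization that Harris recurrence
requires in either approach.
\end{abstract}

\section{Introduction} \label{section1}

In a polling system, several queues share one server that travels
between them; see Boon et al.\ (2011) for a survey. Stability
conditions for such systems have been obtained by monotonicity
(Fricker and Ja\"{\i}bi (1994)), by drift arguments (Foss and Last
(1996)) and, for gated and exhaustive service, by pathwise bounds
(Altman et al.\ (1998)). For renewal input, the usual tool is the
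fluid limit method of Rybko and Stolyar (1992) and Dai (1995), which
was applied to polling by Dai and Meyn (1995) and Down (1998).

This paper concerns the model of Chernova et al.\ (2012a), which was
suggested by work of Vishnevsky and Semenova (2008). There are three
queues, and an empty visit to queue 2 makes the server bypass that
queue in the following cycle. Chernova et al.\ proved a stability
theorem and an instability theorem for this model, and we know of no
other proof of either. For limited service, they derive thirteen fluid
relations, estimate the fluid derivatives for each set of non-empty
queues, and combine an induction over the queues with a Lyapunov
function. The boundary case needs an augmented fluid model, and gated
and exhaustive service need two more models. Three criteria, adapted
from Dai (1995), Dai (1996) and Dai et al.\ (2007), then carry the
conclusions back to the stochastic system.

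We prove both theorems, under the same assumptions, by following one
scalar process: the number $N(t)$ of cycles completed by time $t$.
Suppose that a visit can serve $l_k$ customers of queue $k$, whose
arrival rate is $\lambda_k$. The stability conditions and the law of
large numbers force $N(t)$ to grow faster than $ut$, for some
$u>\max_k\lambda_k/l_k$. So $N(t)-ut$ sets records with positive
frequency. Looking back from a record over any period, one sees cycles
at rate at least $u$, which is enough for all three queues at once.
Gated and exhaustive service are covered by taking the $l_k$ large.

The ingredients have well-known sources. The balance equation is a
pathwise form of the mean cycle time formula, see Kuehn (1979). The
count of reduced cycles is taken from Chernova et al.\ (2012a), as is
the idea of using empty visits in the boundary case, for which they
follow Dai et al.\ (2007). The count of records is a variant of the
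lemma of Pliss (1972), and looking back to the last time a queue was
short is in the manner of Loynes (1962). What we add is their
combination, which removes the fluid models and the three criteria.
Only textbook probability is used without proof.

Section \ref{section2} gives the model and the theorems. Section
\ref{section3} contains the balance equation and a recurrence
criterion, and Section \ref{section4} proves the theorems. One input,
a minorization on bounded sets, is unrelated to the load conditions.
Dai's criterion needs such a property too, but Chernova et al.\ do not
write out its verification. We discuss it in Section \ref{section5}
and prove it in Section \ref{section6}.

\section{Model description and main results} \label{section2}

Queue $k=1,2,3$ has an infinite buffer, interarrival times $\tau_k(n)$
and service times $\sigma_k(n)$. A cycle of the server is either
\begin{itemize}
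\item {\it standard}, $1\to2\to3\to1$, or
\item {\it reduced}, $1\to3\to1$.
\end{itemize}
A cycle is reduced exactly when the preceding cycle was standard and
found queue 2 empty. The walks $1\to2$, $2\to3$, $3\to1$ and $1\to3$
take times $\xi_1(n)$, $\xi_2(n)$, $\xi_3(n)$ and $\xi_4(n)$. All
queues use the same type of discipline:
\begin{enumerate}
\item {\it limited}: a visit to queue $k$ ends as soon as $l_k\ge1$
customers have been served or the queue is empty;
\item {\it gated}: a visit serves exactly the customers present at its
start;
\item {\it exhaustive}: a visit ends when the queue is empty.
\end{enumerate}
A customer who arrives at the instant of a decision of the server
counts as present.

\medskip
{\noindent\bf Stochastic assumptions:}
The ten driving sequences are independent, and each is i.i.d.,
non-negative and of finite mean. Put
\[
\lambda_k=\frac1{\EE\tau_k(1)},\qquad
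\mu_k=\frac1{\EE\sigma_k(1)},\qquad
\rho_0=\sum_{k=1}^3\frac{\lambda_k}{\mu_k}.
\]
The mean walking times of the two cycles,
$\zeta=\EE(\xi_1(1)+\xi_2(1)+\xi_3(1))$ and
$\zeta^*=\EE(\xi_3(1)+\xi_4(1))$, satisfy $\zeta>\zeta^*$. Thus
\[
\zeta_+=\frac{\zeta+\zeta^*}2>0,\qquad
\zeta_-=\frac{\zeta-\zeta^*}2>0 .
\]
Each $\tau_k(1)$ has unbounded support and is {\it spread-out}: for
some $n$, the law of $\tau_k(1)+\dots+\tau_k(n)$ is not singular with
respect to Lebesgue measure. These assumptions hold throughout the
paper.

\medskip
{\noindent\bf The Markov process:}
As in Chernova et al.\ (2012a), the right-continuous Markov process
$X(t)$ consists of
\begin{itemize}
\item the queue lengths $Q(t)=(Q_1(t),Q_2(t),Q_3(t))$, including any
customer in service;
\item the residual interarrival times $A(t)=(A_1(t),A_2(t),A_3(t))$;
\item the residual time of the current service or walk;
\item discrete variables giving the server's position, whether queue 2
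is to be skipped, and the progress of the current visit.
\end{itemize}
From an initial state $x$, the residual times run out first, and then
each driving sequence is used in order. Let $\mathcal S_K$ be the set
of states whose queue lengths and residual times are all at most $K$.

The system is {\it stable} if $X$ is positive Harris recurrent, and
{\it unstable} if not. It is {\it transient} if $|Q(t)|\to\infty$
a.s. Chernova et al.\ phrase stability as the existence of a unique
stationary distribution. Both readings are covered: in Theorem
\ref{th1} we prove Harris recurrence together with existence and
uniqueness, and in Theorem \ref{th2} we prove that no stationary
distribution exists.

\begin{theorem}[Chernova et al.\ (2012a)] \label{th1}
Under limited service, the system is stable provided that
\begin{align}
\rho_0+\frac{\lambda_2}{l_2}\zeta&<1, \label{st1}\\
\rho_0+\min\Big(\frac{\lambda_k}{l_k}\zeta_++\lambda_2\zeta_-,\;
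\frac{\lambda_k}{l_k}\zeta\Big)&<1,\qquad k=1,3. \label{st2}
\end{align}
Under gated or exhaustive service, it is stable provided that
$\rho_0<1$.
\end{theorem}

\begin{theorem}[Chernova et al.\ (2012a)] \label{th2}
Under limited service, let $\rho_*$ be the largest of the numbers
\[
\rho_0+\frac{\lambda_2}{l_2}\zeta,\qquad
\rho_0+\frac{\lambda_1}{l_1}\zeta_++\frac{\lambda_2}{l_2}\zeta_-,\qquad
\rho_0+\frac{\lambda_3}{l_3}\zeta_++\frac{\lambda_2}{l_2}\zeta_- .
\]
Under gated or exhaustive service, let $\rho_*=\rho_0$. The system is
unstable when $\rho_*\ge1$, and transient when $\rho_*>1$.
\end{theorem}

\begin{corollary} \label{cor}
Conditions \eqref{st1} and \eqref{st2} are necessary and sufficient
for stability under limited service with $l_2=1$. So is the condition
$\rho_0<1$ under gated or exhaustive service.
\end{corollary}

For limited service, put
\[
r=\max_k\frac{\lambda_k}{l_k},\qquad
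\Phi(u)=\zeta_+u+\zeta_-\min(u,\lambda_2).
\]
The function $\Phi$ is continuous and increasing, and
\eqref{st1}--\eqref{st2} say that $\rho_0+\Phi(\lambda_k/l_k)<1$ for
$k=1,2,3$. They therefore amount to
\begin{equation}\label{st}
\rho_0+\Phi(r)<1 .
\end{equation}
Similarly,
\begin{equation}\label{rho}
\rho_*=\rho_0+\zeta_+r+\zeta_-\lambda_2/l_2 .
\end{equation}
If $l_2=1$, then $r\ge\lambda_2$ and $\rho_*=\rho_0+\Phi(r)$. So the
corollary follows from the theorems.

\section{The balance equation and a stability criterion}
\label{section3}

We use the following counts over the interval $(0,t]$:
\begin{itemize}
\item $D_k(t)$, the number of departures from queue $k$;
\item $N(t)$, the number of completed cycles;
\item $G(t)$, the number of these cycles with a departure from queue 2;
\item $F(t)$, the number of these cycles with no departure at all.
\end{itemize}

\begin{lemma}\label{balance}
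There is a constant $c_0$ such that, for every initial state,
$\EE(N(i)-N(i-1))^2\le c_0$ for all $i\ge1$ and
$\limsup N(t)/t\le c_0$ a.s. Moreover, a.s.,
\begin{equation}\label{bal}
t=\sum_{k=1}^3\frac{D_k(t)}{\mu_k}+\zeta_+N(t)+\zeta_-G(t)+o(t).
\end{equation}
\end{lemma}

\begin{proof}
Choose $j\le3$ with $\EE\xi_j(1)>0$. Of two consecutive cycles, at
least one is standard. So the number of cycles completed in an
interval is at most 2 plus twice the number of walks of type $j$
contained in it. The latter number is at most the renewal count, over
an interval of the same length, formed from the terms of $\xi_j$ not
yet started. Renewal counts have finite second moments and obey the
strong law, which gives the first two claims.

Let $N^*$ count the reduced cycles. Each of them is paired with the
preceding standard cycle, which found queue 2 empty. Hence
$N=G+2N^*+O(1)$. The server is always serving or walking, and all
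counts are $O(t)$, so the strong law gives
\[
t=\sum_k D_k/\mu_k+\zeta(N-N^*)+\zeta^*N^*+o(t).
\]
Substitute $N^*=(N-G)/2+O(1)$.
\end{proof}

Let $P^t$ be the transition kernel of $X$, and let
$R=\int_0^\infty e^{-t}P^t\,dt$. The next lemma is a standard use of
the splitting of Athreya and Ney (1978) and Nummelin (1978).

\begin{lemma}\label{criterion}
Suppose that, for some $K,\delta,\varepsilon>0$ and some probability
measure $\varphi$,
\begin{align}
\liminf_{n\to\infty}\frac1n\int_0^nP^t(x,\mathcal S_K)\,dt&\ge\delta
&&\text{for all }x, \label{occ}\\
R(x,\cdot)&\ge\varepsilon\varphi &&\text{for all }x\in\mathcal S_K .
\label{minor}
\end{align}
Then $X$ is Harris recurrent and has exactly one stationary
distribution.
\end{lemma}

\begin{proof}
Sampling $X$ at the points of an independent unit-rate Poisson process
$\Pi$ gives a chain with kernel $R$. The sum
$\sum_{i=1}^nR^i(x,\mathcal S_K)$ differs from the integral in
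\eqref{occ} by at most $\EE|\Pi(n)-n|\le\sqrt n$. So, from every
state, the chain visits $\mathcal S_K$ infinitely often with
probability at least $\delta$. By L\'evy's zero--one law, this
probability is 1.

By \eqref{minor}, at each visit the chain can be made to restart from
$\varphi$ with probability $\varepsilon$. The restarts form a renewal
process with an a.s.\ finite delay, and their expected number in $n$
steps is at least $\varepsilon\delta n-o(n)$. By the elementary
renewal theorem, their mean spacing is finite. Hence
$n^{-1}\sum_{i\le n}R^i(x,\cdot)$ converges setwise to a law $\pi$
that does not depend on $x$, and $\pi$ is the only $R$-invariant law.
Every stationary law of $X$ is $R$-invariant. Conversely, $P^t$
commutes with $R$, so $\pi P^t=\pi$. Finally, a set of positive
$\varphi$-measure is a.s.\ visited at infinitely many Poisson points,
so $X$ spends infinite time in it.
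\end{proof}

\section{Proof of Theorems \ref{th1} and \ref{th2} for all three
disciplines} \label{section4}

The theorems rest on three propositions.

\begin{proposition}\label{prop1}
Let the positive integers $l_1,l_2,l_3$ satisfy \eqref{st}, and let
service be gated, exhaustive, or limited with these limits. Then
\eqref{occ} holds for some $K,\delta>0$.
\end{proposition}

\begin{proposition}\label{prop2}
For each discipline, there is a constant $c$ such that, from every
initial state, a.s.,
\[
c\,|Q(t)|\ge(\rho_*-1)t+\zeta_+F(t)-o(t).
\]
\end{proposition}

\begin{proposition}\label{prop3}
For each discipline and every $K>0$, \eqref{minor} holds for some
$\varepsilon>0$ and $\varphi$.
\end{proposition}

We prove the first two here and the third in Section \ref{section6}.

\begin{proof}[Proof of Proposition \ref{prop1}]
Choose $r<u<v$ with $\rho_0+\Phi(v)<1$, and fix an initial state $x$.
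Insert $D_k(t)\le\lambda_kt+o(t)$ and $G\le\min(N,D_2)$ into
\eqref{bal}. This gives $1\le\rho_0+\Phi(N(t)/t)+o(1)$, so a.s.
\begin{equation}\label{rate}
N(t)\ge vt\quad\text{for all large }t.
\end{equation}
Call an integer $i\ge1$ a {\it record} if
\[
N(i)-N(j)\ge u(i-j),\qquad j=0,\dots,i,
\]
and denote this event by $\mathcal R_i$.

\step{Step 1. Records have positive frequency.}
The running maximum of $N(i)-ui$ increases only at records, and then by
at most $N(i)-N(i-1)$. With the Cauchy--Schwarz inequality, this gives
\[
\EE\,(N(n)-un)^+\le\EE\sum_{i=1}^n(N(i)-N(i-1))\ind_{\mathcal R_i}
\le\Big(c_0n\sum_{i=1}^n\PP(\mathcal R_i)\Big)^{1/2}.
\]
By \eqref{rate} and Fatou's lemma,
\begin{equation}\label{rec}
\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\PP(\mathcal R_i)
\ge\frac{(v-u)^2}{c_0}=:3\delta .
\end{equation}

\step{Step 2. At a record, all queues are likely to be short.}
Fix $k$, a record $i$ and $t\in[i,i+1)$. Let $j\in\{0,\dots,i\}$ be
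the least integer such that $Q_k\ge l_k$ throughout $(j,i]$. Apart
from the first two, every cycle completed in $(j,i]$ visits queue $k$
and serves at least $l_k$ customers there. This holds also for $k=2$,
since that queue is not found empty in $(j,i]$. If $j\ge1$, then
$Q_k<l_k$ somewhere in $(j-1,j]$. Writing $\Lambda_k$ for the number
of arrivals to queue $k$ in an interval, we obtain
\begin{equation}\label{back}
Q_k(t)\le3l_k+Q_k(0)\ind_{\{j=0\}}+\Lambda_k(j-1,i+1]-l_ku(i-j).
\end{equation}

Since $l_ku>\lambda_k$, we can choose a small $\alpha>0$ so that
$\gamma=\EE e^{-\alpha\tau_k(1)}<1$ satisfies
$\kappa:=e^\alpha\gamma^{l_ku}<1$. An interval of length $y$ contains
$m$ or more arrivals with probability at most
$e^{\alpha y}\gamma^{m-1}$, by Chernoff's bound for the interarrival
times that follow its first arrival. Summing over the values of $j$ in
\eqref{back} gives
\[
\PP(\mathcal R_i,\ Q_k(t)>K)\le e^{2\alpha}\gamma^{K-3l_k-1}
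\Big(\frac1{1-\kappa}+\gamma^{-Q_k(0)}\kappa^i\Big).
\]
So, for all $K$ above a level that does not depend on $x$,
\begin{equation}\label{short}
\limsup_{i\to\infty}\ \sup_{i\le t<i+1}
\PP\big(\mathcal R_i,\ \max_kQ_k(t)>K\big)\le\delta .
\end{equation}

\step{Step 3. Residual times are rarely large.}
Let $\eta$ be any of the ten driving sequences. By Lemma
\ref{balance} and the strong law for arrivals, at most $c_1t$ of its
terms are started by time $t$, for all large $t$, where $c_1$ is a
constant. The residual of $\eta(n)$ exceeds $K$ for a time
$(\eta(n)-K)^+$. So the upper limiting fraction of time during which
some residual exceeds $K$ is a.s.\ at most
$c_1\sum_\eta\EE(\eta(1)-K)^+$, which is below $\delta$ for large $K$.
The fractions are bounded, so the same bound holds for their
expectations. Subtracting this bound and \eqref{short} from
\eqref{rec} gives \eqref{occ}.
\end{proof}

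\begin{proof}[Proof of Proposition \ref{prop2}]
For gated or exhaustive service, put $1/l_k=0$, so that \eqref{rho}
still holds. Choose $j$ with $\lambda_j/l_j=r$, and consider the
linear form
\[
W(q)=\sum_k\frac{q_k}{\mu_k}+\zeta_+\frac{q_j}{l_j}
+\zeta_-\frac{q_2}{l_2}.
\]
Then $W(\lambda)=\rho_*$. Since $N\ge D_j/l_j+F-1$ and
$G\ge D_2/l_2-1$, equation \eqref{bal} gives
$W(D(t))\le t-\zeta_+F(t)+o(t)$. Now apply $W$ to
$Q(t)=\lambda t-D(t)+o(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
For limited service, \eqref{st} is the hypothesis. For gated or
exhaustive service with $\rho_0<1$, it holds once the $l_k$ are chosen
large enough. Apply Propositions \ref{prop1} and \ref{prop3} and Lemma
\ref{criterion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
If $\rho_*>1$, Proposition \ref{prop2} gives $|Q(t)|\to\infty$ a.s.
Now let $\rho_*\ge1$, and suppose that $X$ can be started from a
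stationary distribution. Then $Q(t)/t\to0$ in probability, and
Proposition \ref{prop2} gives $F(t)/t\to0$ in probability.

If each input stream were stopped after its first arrival, the server
would empty the system and then run a whole cycle without service.
That cycle would end at a finite time $\theta$, independent of the
$\tau_k(1)$. As their supports are unbounded,
$\PP(\theta\le L<\min_k\tau_k(1))>0$ for some $L$. By stationarity,
every interval $(iL,(i+1)L]$ contains a whole cycle without service
with the same positive probability. The fraction of the first $n$
intervals that do so therefore has a constant positive mean. But this
fraction is at most $\min(1,F(nL)/n)$, whose mean tends to 0. This is
a contradiction.
\end{proof}

\section{Discussion on the bounds and on the minorization}
\label{section5}

The adaptive rule enters \eqref{bal} through $G$. Theorem \ref{th1}
uses $G\le\min(N,D_2)$, and Theorem \ref{th2} uses $G\ge D_2/l_2-1$.
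The distance between these bounds accounts for the gap between the
theorems when $l_2>1$. We do not narrow that gap. In a related model,
Chernova et al.\ (2012b) show that the exact stability region is not
determined by the means.

It remains to prove Proposition \ref{prop3}. For queueing networks,
such a minorization is obtained by letting the network empty during
long interarrival times; see Meyn and Down (1994) and Bramson (2008).
We follow that idea, with one addition. Here the server keeps walking
in an empty system, and its timetable depends on how many visits to
queue 2 were non-empty. That number depends on the arrival times.
Since service and walking times may be deterministic, we must show that
two different timetables can be brought into agreement. Lemmas
\ref{circle} and \ref{meet} do this.

\section{The nominal model and proof of Proposition \ref{prop3}}
\label{section6}

An {\it idle epoch} is a moment when the server reaches queue 2 and
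the whole system is empty. The law of the future then depends only on
the vector $a\in(0,\infty)^3$ of residual interarrival times. We write
$R(a,\cdot)$ for the corresponding measure, and put
$R_V=\int_VR(a,\cdot)\,da$ for a ball $V\subset(0,\infty)^3$. If a
stopping time $\theta$ is an idle epoch whenever it is finite, then
\begin{equation}\label{markov}
R(x,\cdot)\ge\EE_x\big[e^{-\theta}R(A(\theta),\cdot);\
\theta<\infty\big].
\end{equation}
For $U\subset(0,\infty)^3$, let $O(U)$ be the union of all open balls
$V$ for which there is $c>0$ with $R(a,\cdot)\ge cR_V$ for all
$a\in U$.

Fix points $\hat\sigma_k$ and $\hat\xi_j$ in the supports of the
service and walking times, with
$z:=\hat\xi_1+\hat\xi_2+\hat\xi_3>0$, and put
$p=z+\hat\xi_3+\hat\xi_4$. A {\it nominal path} starts from an idle
epoch at time 0 and uses these constants as its service and walking
times. Its interarrival times, or {\it gaps}, may be any points of the
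respective supports. On such a path, each visit to queue 2 starts at
time
\begin{equation}\label{clock}
(\text{total service time so far})+z\,n_++p\,n_0,
\end{equation}
where $n_+$ and $n_0$ count the earlier non-empty and empty visits to
queue 2. Any three finite lists of gaps can be {\it closed}: we append
to each a gap so long that the system empties, and passes as many idle
epochs as we wish, before another customer arrives.

A {\it move} $a\to b$ is a finite nominal path from an idle epoch with
residuals $a$ to one with residuals $b$, without {\it ties} between an
arrival and the end of a service or walk. These ends lie in a fixed
countable set, so for given gaps there are no ties for Lebesgue almost
every $a$. Call a set {\it absorbing} if no move leads out of it.

\begin{lemma}\label{local}
{\rm(i)} Every set $O(U)$ is absorbing. {\rm(ii)} Almost every $a$ has
an open neighbourhood $U$ with $O(U)\ne\emptyset$.
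\end{lemma}

\begin{proof}
Let $y^0$ be the vector of durations used by a move $a\to b$, and let
$y$ be the random vector of the corresponding driving variables. There
are no ties, so for $(a',y)$ near $(a,y^0)$ the server makes the same
decisions. It reaches an idle epoch at the time $\theta(y)$, the sum
of the service and walking times in $y$. The residuals are then
$a'+v(y)$, where $v_k(y)$ is the sum of the gaps of stream $k$ minus
$\theta(y)$. So, for $a'$ near $a$ and every small cube $Y$ centred at
$y^0$,
\begin{equation}\label{move}
R(a',\cdot)\ge\EE\big[e^{-\theta(y)}R(a'+v(y),\cdot);\ y\in Y\big],
\qquad \PP(y\in Y)>0 .
\end{equation}

(i) Let $V$ be a small ball of radius $2\epsilon$ about $a$, and take
$Y$ so that $|v(y)-v(y^0)|<\epsilon$ on $Y$. Integrating \eqref{move}
over $V$ gives $R_V\ge cR_{V'}$, where $c>0$ and $V'$ is the ball of
radius $\epsilon$ about $b$. Thus $a\in O(U)$ implies $b\in O(U)$.

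(ii) For each stream there is a list of gaps such that the sum of the
interarrival times, restricted to any neighbourhood of the list, has a
non-singular law. Otherwise a countable cover would contradict the
spread-out assumption. The convolution of two non-singular measures
dominates a positive multiple of Lebesgue measure on some interval,
because the convolution of two bounded densities is continuous. So we
take this list twice in each stream, and then close the lists. For
almost every $a$, this gives a move.

In \eqref{move}, write $a'+v(y)=S+S'$, where $S$ is the vector of the
sums over the three doubled lists. Then $S'$ depends only on $a'$ and
on the other coordinates of $y$, which are independent of these lists.
The restricted law of $S$ dominates a positive multiple of Lebesgue
measure on a ball, of radius $2\epsilon$ say. Shrink the ranges of
$a'$ and of the other coordinates until $S'$ stays within $\epsilon$
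of its nominal value. Then \eqref{move} gives $R(a',\cdot)\ge cR_V$
for a fixed ball $V$ of radius $\epsilon$.
\end{proof}

The maps in the next lemma are the double rotations of Suzuki et al.\
(2005). Counting discontinuities is a known way to limit the number of
invariant sets of such maps; compare Bruin and Troubetzkoy (2003).

\begin{lemma}\label{circle}
Let $Z$ consist of one or two points of a circle. Let $f$ map the
circle into itself, have no periodic points, and be a rotation on each
arc complementary to $Z$. Call $U$ invariant if
$f(U\setminus Z)\subset U$. Then any two non-empty open invariant sets
intersect.
\end{lemma}

\begin{proof}
Every non-empty open invariant set meets $Z$. Otherwise $f$ would map
each of its finitely many longest components onto another such
component. Some iterate would then rotate an arc onto itself, and so
fix its points.

Suppose that $U$ and $V$ are disjoint sets of this kind. Then
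$Z\subset U\cup V$. Every orbit enters $U\cup V$. Otherwise it would
stay at a distance at least $\epsilon>0$ from $Z$, and its open
$\epsilon$-neighbourhood would be an invariant set missing $Z$. Let
$U'$ be the set of points whose orbits reach $U$ without touching $Z$
earlier, and define $V'$ likewise. These sets are open by continuity,
are disjoint by invariance, and cover the circle. This contradicts
connectedness.
\end{proof}

\begin{lemma}\label{meet}
Any finitely many non-empty open absorbing sets have a common point.
\end{lemma}

\begin{proof}
An intersection of two open absorbing sets is open and absorbing, so
it is enough to treat two sets $O$ and $O'$. Define the {\it phase} of
$a$ by $\psi(a)=-a_2\in\mathbb R/p\mathbb Z$.

\step{Step 1. The open sets $\psi(O)$ and $\psi(O')$ intersect.}
Suppose that two customers come to queue 2 of an otherwise empty
nominal system, a time $d$ apart, and that the first waits
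$w\in[0,p)$. Let $g(w)\in\{1,2\}$ be the number of visits needed to
serve them. Under gated service, $g(w)=1$ exactly when $d\le w$. Under
exhaustive service, or limited service with $l_2\ge2$, the condition
is $d\le w+\hat\sigma_2$. If $l_2=1$, then $g=2$. In each case $g$ has
at most two jumps on the circle.

Choose gaps $h_i\to\infty$ of stream 2 that converge modulo $p$, say
to $h$. Start from $a$, give stream 2 the gaps $h_i,d,h_i$, and close
streams 1 and 3 after their first customers. For large $i$, the first
customers of all three streams have left long before the pair arrives.
Put $s=\hat\sigma_1+\hat\sigma_2+\hat\sigma_3+z$. By \eqref{clock},
the first customer of the pair waits $\psi(a)+s-h_i$ modulo $p$, and
the phase at the first idle epoch after the pair has left is
\[
\psi(a)+s+2\hat\sigma_2-2h_i-d+z\,g(\psi(a)+s-h_i).
\]
For almost every $a$, these paths are moves and the phases converge to
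$f(\psi(a))$, where
\[
f(\psi)=\psi+s+2\hat\sigma_2-2h-d+z\,g(\psi+s-h).
\]
A spread-out law has uncountable support, so we may choose the gap $d$
outside the rational span of $s,\hat\sigma_2,h,z,p$. Then $f$ has no
periodic points, and it satisfies the assumptions of Lemma
\ref{circle} for a suitable $Z$.

As $O$ is absorbing, $f$ maps a dense subset of $\psi(O)$ into the
closure $\overline{\psi(O)}$. Off $Z$, the map $f$ is locally a
rotation, so the interior of $\overline{\psi(O)}$ is invariant. The
same holds for $O'$. By Lemma \ref{circle} these two interiors
intersect, and hence so do their dense open subsets $\psi(O)$ and
$\psi(O')$.

\step{Step 2. The sets $O$ and $O'$ intersect.}
By Step 1, there are $a\in O$ and $a'\in O'$ with $a_2'=a_2+jp$,
$j\in\mathbb Z$. By the proof of Lemma \ref{local}(ii), the sums of a
suitable number of gaps of a stream fill an interval. With more gaps,
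they fill an arbitrarily long one. So for $k=1,3$ there are two lists
with equally many gaps whose sums satisfy
\[
a'_k+S'_k=a_k+S_k+jp .
\]
Use these lists from $a$ and $a'$, and let stream 2 deliver only its
first customer. Shifting $a$ and $a'$ by a common small vector removes
all ties. The two paths have the same total service time and exactly
one non-empty visit to queue 2. By \eqref{clock}, after both systems
have emptied, the first has an idle epoch $\theta$ such that
$\theta+jp$ is an idle epoch of the second. Close both paths with the
same gaps and stop them at these epochs. The two moves end at the same
point, which lies in $O\cap O'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop3}]
Put $S_k=\tau_k(1)+\dots+\tau_k(n)$. For a suitable $n$, there is a
bounded Borel set $J$ on which the law of $S=(S_1,S_2,S_3)$ has
positive mass and a bounded density. Let $x\in\mathcal S_K$, and let
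$\theta$ be the first idle epoch after every stream has delivered
$n+1$ customers. Let $E$ be the event that
\begin{itemize}
\item $S\in J$, and $L<\tau_k(n+1)\le L'$ for $k=1,2,3$;
\item the first $m$ terms of each of the seven service and walking
sequences are within $z/6$ of their nominal values.
\end{itemize}
With such walking times, a standard cycle lasts at least $z/2$. So
boundedly many cycles pass before the first $n+1$ customers of each
stream have arrived. After that, every two cycles serve at least one
of the at most $3(K+n+1)$ customers, until none is left. We can
therefore choose $m$, then $L$, then $L'$, all independently of $x$,
so that $\PP(E)>0$ and, on $E$, the epoch $\theta$ occurs by time $L$
and uses at most $m$ terms of each of the seven sequences.

On $E$, we have $A_k(\theta)=A_k(0)+S_k+\tau_k(n+1)-\theta$, so
$A(\theta)$ lies in a fixed bounded box. Also, $\theta$ is the initial
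residual of the server plus a sum of initial segments of the seven
sequences. There are at most $(m+1)^7$ such sums. For each of them,
condition on everything except $S$ and use the bound on its density.
This gives a constant $c_2$, independent of $x\in\mathcal S_K$, with
\begin{equation}\label{dens}
\PP_x(E,\ A(\theta)\in\Gamma)\le c_2\,\mathrm{Leb}(\Gamma)
\quad\text{for all Borel sets }\Gamma .
\end{equation}

Finitely many of the neighbourhoods in Lemma \ref{local}(ii), say
$U_1,\dots,U_M$, cover the box up to a set of measure at most
$\PP(E)/(2c_2)$. By Lemmas \ref{local}(i) and \ref{meet}, the sets
$O(U_i)$ have a common point. So there are a ball $V$ and $c>0$ with
$R(a,\cdot)\ge cR_V$ for all $a\in\bigcup_iU_i$. Now \eqref{markov}
and \eqref{dens} give
\[
R(x,\cdot)\ge\tfrac12\,\PP(E)\,e^{-L}c\,R_V,\qquad x\in\mathcal S_K,
\]
which is \eqref{minor}.
\end{proof}

\end{document}
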